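# How large can the quantum memory advantage in process tomography be?

Claude

*Autonomous unpublished manuscript*

## Abstract

For tomography of an arbitrary quantum channel, quantum memory reduces the number of queries by a factor of order $D=d_{\rm in}d_{\rm out}$. We ask how large this factor can be, at constant diamond-norm accuracy, when the channel is promised to lie in a known family. If the learner without memory is allowed seven times the error, the factor is at most $O(d_{\rm in}^2d_{\rm out}\log D)$ for every family. We show that this bound is attained, up to powers of $\log D$, whenever $d_{\rm in}\ge2$ and $d_{\rm out}\ge d_{\rm in}^6$. More generally, for $2\le d_{\rm in}\le d_{\rm out}$ we construct entanglement-breaking families with advantage $\widetilde\Omega(D\min\{d_{\rm in},d_{\rm out}^{1/6}\})$. For $d_{\rm in}=d_{\rm out}=d$, we construct a finite set of channels at constant pairwise distance whose identification takes $\widetilde O(d^{5/4})$ queries with memory and $\widetilde\Omega(d^{7/2})$ without. The lower bounds allow classical adaptivity and fresh ancillas. For equal dimensions, the exponent of the largest advantage remains open between $9/4$ and $3$.

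## I. Introduction

In quantum process tomography, a learner queries an unknown channel and must describe it to a prescribed accuracy in diamond norm. A *coherent* learner may keep quantum systems between queries. An *incoherent* learner keeps only classical data.

Bravo-Prieto, Gong and Mele [1] proved that incoherent tomography of arbitrary channels takes $\Theta(D^3/\varepsilon^2)$ queries, while $\Theta(D^2/\varepsilon^2)$ is optimal with memory [2,3]. For Kraus rank $r\le D$, Chen and Oufkir [4] found an advantage of order $r$ at constant accuracy, up to logarithms. Caro's exponential separation for estimating the Pauli transfer matrix [5] is also of order $D$, up to logarithms. Heisenberg scaling gives an unbounded advantage as $\varepsilon\to0$ [6]. At constant accuracy, however, we know of no earlier family for which the advantage in tomography exceeds $D$ polynomially.

There is a reason to expect $D$ to be the limit. If the error is the trace distance between Choi states, a short argument bounds the advantage by $O(D\log D)$ for every family (Theorem 3). Lower bounds that pass through this distance, including that of [1], therefore cannot give much more.

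We show that the diamond norm permits an additional factor of $d_{\rm in}$ when the output is large enough, and never more, up to logarithms. Our channels have two parts.

- The *lock* is completely depolarizing except on one input vector, which is specified by a short key. The lock is cheap to learn with the key and memory, and expensive even to detect with neither.
- The *hints* store the bits of the key in a form that is much cheaper to read with memory.

We give two hints. The first dilutes a hidden Pauli operator in an unknown low-rank background. A collective measurement removes the background, whereas a Hardy-type inequality for the posterior limits how well an adaptive incoherent learner can avoid it. The second stores a bit in the correlation between two weak Hamiltonians.

This architecture is inspired by cheat sheets in query complexity [7]. Hiding a perturbation on one input is due to Fawzi, Flammarion, Garivier and Oufkir [8], who obtained the non-adaptive testing rate $\widetilde\Theta(d_{\rm in}^2d_{\rm out}^{3/2})$; see also [9]. The adaptive bound for states is in [10], and adaptive bounds for channels are reported in [11]. We do not claim the testing rate as new. We need it for a small set of alternatives and in the presence of hints, so we prove that version here.

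Our reduction to a small set is a uniform form of soft covering [12]. A related interpolation argument for adaptive measurements appears in [13]. The first hint builds on rank testing by Schur sampling [14], and the second on Forrelation and its analysis by Gaussian interpolation [15].

## II. Preliminaries

Write $a=d_{\rm in}$, $b=d_{\rm out}$, $D=ab$ and $L=\log(2D)$. The constants $c,C$ and those hidden in $\lesssim$ are universal. Tildes hide powers of $L$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^\dagger Y$.

### A. Choi convention

We set $C_\Phi=\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$ and call $J_\Phi=C_\Phi/a$ the Choi state. The completely depolarizing channel has $C_{\rm dep}=I/b$.

### B. Coherent and incoherent protocols

For a family $\mathcal F$ of channels, $N_{\rm coh}(\mathcal F,\varepsilon)$ is the least number of queries with which some protocol estimates every $\Phi\in\mathcal F$ to diamond error $\varepsilon$ with probability at least $2/3$. Arbitrary operations between queries are allowed.

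The quantity $N_{\rm inc}(\mathcal F,\varepsilon)$ is defined in the same way for the incoherent protocols of [1]. In each round, such a protocol prepares an input with a fresh ancilla, makes one query and measures everything. Its choices may depend on all earlier outcomes.

We write $\mathbb P_\Phi$ for the law of the transcript, including private randomness, and $\mathbb P_\mu$ for its average over $\Phi\sim\mu$. A list is identified with the uniform distribution on its entries.

Our channels are assembled from constituents. They select one either at random or by measuring which block of a direct sum contains the input. In both cases, an incoherent round can be simulated by one incoherent query to one constituent. It therefore suffices to prove lower bounds against protocols that choose the constituent in each round. Constituents that are held fixed can be simulated with private randomness.

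### C. Single-round testers

After normalizing the operators in [1, Lemma 1], each round is described by a *tester* $\mathsf T=(p_y,\omega_y)_y$. Here $p$ is a probability distribution, the $\omega_y$ are states on $A\otimes B$, and, for some state $\tau$,

$$\sum_yp_y\omega_y=\tau\otimes\frac Ib,\qquad \Pr\nolimits_\Phi[y]=p_y\,b\operatorname{tr}(\omega_yC_\Phi).\tag{1}$$

For general outcome spaces, sums become integrals.

When the channel depends smoothly on a parameter, $G_u=g_1+\dots+g_u$ denotes the gradient of the log-likelihood after $u$ rounds. This *score* is a martingale. All likelihoods that we differentiate are strictly positive.

### D. Integration by parts

Let $M=UM_0U^\dagger$, with $U$ Haar distributed on $U(n)$. Let $E$ range over an orthonormal basis of Hermitian matrices, and let $\partial_E$ differentiate along $U\mapsto e^{itE}U$. Then

$$\partial_EM=i[E,M],\qquad\sum_E\partial_E^2M=2(\operatorname{tr}M)I-2nM,\qquad \mathbb E[f\,\partial_Eg]=-\mathbb E[g\,\partial_Ef].\tag{2}$$

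## III. Main results

**Theorem 1 (Advantage beyond the Choi dimension).** *Let $2\le a\le b$, with $b$ sufficiently large, and let $0<\varepsilon\le1/10$. There is a family $\mathcal F$ of entanglement-breaking channels, depending on $a,b,\varepsilon$, such that*

$$N_{\rm coh}(\mathcal F,\varepsilon)\le C\Big(\sqrt b+\frac{ab^{1/3}L^9}{\varepsilon}\Big),\qquad N_{\rm inc}(\mathcal F,1/10)\ge \frac{c\,a^2b^{3/2}}{L}.$$

The coherent protocol uses only two batches of parallel queries. The hints in this family have total weight $\varepsilon/2$, so the learner need not reconstruct them. The next theorem gives an advantage beyond $D$ even when the channel must be identified exactly.

**Theorem 2 (Identification in equal dimensions).** *For every sufficiently large $d$, there is a finite set of channels on $\mathbb C^d$, at pairwise diamond distance at least $1/4$, with the following property. Identifying an unknown member with probability $2/3$ is possible with $O(d^{5/4}\log^6d)$ coherent queries and requires $\Omega(d^{7/2}/\log d)$ incoherent queries.*

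**Theorem 3 (Universal upper bound).** *Let $\mathcal F$ be any family and $0<\varepsilon\le1$. If $N_{\rm coh}(\mathcal F,\varepsilon)\le n$ with $n\ge1$, then*

$$N_{\rm inc}(\mathcal F,7\varepsilon)\le C\,a^2b\,nL/\varepsilon^2 .$$

*If both learners are judged in Choi trace norm instead, $a^2b$ can be replaced by $ab$.*

Define the largest advantage by

$$\operatorname{Adv}(a,b)=\sup_{\mathcal F}\frac{N_{\rm inc}(\mathcal F,1/10)}{\max\{1,N_{\rm coh}(\mathcal F,1/70)\}}.$$

**Corollary 1.** *For $2\le a\le b$ and $b$ sufficiently large,*

$$\widetilde\Omega\big(D\min\{a,b^{1/6}\}\big)\le\operatorname{Adv}(a,b)\le O(Da L).$$

*In particular, $\operatorname{Adv}(a,b)=\widetilde\Theta(a^2b)$ when $b\ge a^6$, so neither exponent of $a^2b$ in Theorem 3 can be lowered while the other is kept. Moreover, $\operatorname{Adv}(d,d)=\widetilde\Omega(d^{9/4})$.*

## IV. Lower bounds

We first state the properties of the lock and the hints, and then assemble them. Lemmas 1–3 are proved in the appendices.

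### A. Construction of the lock

For a real unit vector $\psi_k\in\mathbb C^a$ and a traceless Hermitian $m\times m$ matrix $O$ with $\|O\|_\infty\le1/2$, define

$$\Psi_{k,O}(\rho)=\frac{(\operatorname{tr}\rho)I+\langle\psi_k|\rho|\psi_k\rangle\,O}{m}.$$

This channel tests whether its input is $\psi_k$ and accordingly prepares $(I+O)/m$ or $I/m$.

**Lemma 1 (Lock).** *Let $a\ge2$ and $m$ be powers of two, with $a\le4m$ and $m$ sufficiently large. Put $K=m^{3/2}/400$. There exist*

- *vectors $\psi_k$ and nonnegative functions $\kappa_k$ on testers, indexed by $k\in\{0,1\}^\ell$ with $\ell=O(\log^2m)$, and*
- *$\lfloor\exp(m^{3/2})\rfloor$ disjoint lists of matrices $O$, each of size $\exp(O(\sqrt m))$,*

*with the following properties.*

1. *For any two distinct entries $O,O'$ of the lists and any $k,k'$, the outputs of $\Psi_{k,O}$ and $\Psi_{k',O'}$ on $\psi_k$ differ by at least $1/4$ in trace norm.*
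2. *For every tester $\mathsf T$ and uniform $k$, $\mathbb E_k\kappa_k(\mathsf T)\lesssim(\log m)/a^2$.*
3. *Fix a key, a list and an incoherent protocol with at most $m^4$ queries. Let $\mathsf T_u$ be its tester in round $u$. Then*

$$\operatorname{TV}(\mathbb P_{k,\rm list},\mathbb P_{\rm dep})\le\frac1{20}+\mathbb P_{\rm dep}\Big[\sum_u\kappa_k(\mathsf T_u)>K\Big].$$

A learner who knows $k$ can prepare $(I+O)/m$ with one query. Any $M$ states at constant pairwise trace distance can be distinguished, with worst-case error $1/100$, by a collective measurement on $O(\log M)$ copies [16]. Short lists therefore make the lock cheap once the key is known.

### B. Construction of the hints

A hint stores a bit $x$ as a sample from a distribution $\mu_x$.

**Lemma 2 (Diluted Pauli hint).** *There is a constant $\theta>0$ such that the following holds. Let $a,q\ge2$ be powers of two, and let $r$ be an integer with $2\le r\le\theta q$. There are distributions $\mu_0,\mu_1,\mu_*$ on entanglement-breaking channels from $\mathbb C^a$ to $\mathbb C^q$ such that, for $x\in\{0,1\}$:*

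1. *A collective measurement on $O(r^2\log(aq/\delta))$ Choi states recovers $x$ with probability at least $1-\delta$, for every channel in the support of $\mu_x$.*
2. *Every incoherent protocol with $T$ queries satisfies*

$$\operatorname{TV}(\mathbb P_{\mu_x},\mathbb P_{\mu_*})^2\lesssim\frac{T}{aqr^4}+\frac{T^2}{aq^2r^6}.$$

**Lemma 3 (Weak rotation hint).** *Let $s$ be a sufficiently large odd integer and let $s^3\le T\le s^4$. There are lists $\mu_0,\mu_1$, each containing $\exp(O(s))$ pairs of channels on $\mathbb C^{2s}$, such that:*

1. *$O(\sqrt{T/s}\,\log^2s\,\log(2/\delta))$ coherent queries recover $x$ with probability at least $1-\delta$, for every pair in $\mu_x$.*
2. *Every incoherent protocol with at most $T$ queries satisfies $\operatorname{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})\lesssim\log^{-3}s$.*

For this second hint we set $\mu_*=\mu_0$.

### C. Combining the lock and the hints

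Draw a uniform key $k$, independent hints $h_j\sim\mu_{k_j}$ for $j\le\ell$, and an independent uniform bit $v$. Assign one of the lists from Lemma 1 to each triple $(k,h,v)$, and draw $O$ from that list.

**Lemma 4.** *Let $T\le c\,a^2m^{3/2}/\log m$. Suppose that $\operatorname{TV}(\mathbb P_{\mu_x},\mathbb P_{\mu_*})\le1/(50\ell)$ for both $x$ and all incoherent $T$-query protocols. Then no incoherent protocol with $T$ queries to $\Psi_{k,O},h_1,\dots,h_\ell$ guesses $v$ with probability $2/3$.*

*Proof.* Let $\mathcal B_k$ be the event that the sum of $\kappa_k(\mathsf T_u)$ over the queries to the lock exceeds $K$.

First replace the lock by the depolarizing channel and draw every hint from $\mu_*$. The transcript is then independent of $k$. By Lemma 1(2) and Markov's inequality, $\Pr[\mathcal B_k]\le1/50$ if $c$ is small.

Next restore the hints one at a time. For each fixed $k$, this changes the transcript law by at most $1/50$ in total. Call the resulting experiment $\mathbb Q$. It does not depend on $v$, and $\mathbb Q[\mathcal B_k]\le2/50$.

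Finally, fix $(k,h,v)$ and restore the lock using Lemma 1(3). After averaging over $k$ and $h$, the transcript law for either value of $v$ is within $1/20+2/50=0.09$ of its law under $\mathbb Q$. The guessing probability is therefore at most $0.59$. ∎

### D. Proof of the main theorems

*Proof of Theorem 1.* We may assume that $a$ is a power of two. Otherwise, precompose the construction with a fixed channel that maps into a subspace of such a dimension, at least $a/2$, and acts as the identity on that subspace.

Let $m$ and $q$ be the largest powers of two not exceeding $b/2$ and $b/(2\ell)$, respectively. Put $r=\lceil L^3a^{1/2}b^{1/6}\rceil$. For large $b$ we have $r\le\theta q$. Assign a different list to each pair $(k,v)$. The family consists of the channels

$$\Phi(\rho)=\Big(1-\frac\varepsilon2\Big)\Psi_{k,O}(\rho)\ \oplus\ \bigoplus_{j=1}^\ell\frac{\varepsilon}{2\ell}\,h_j(\rho),$$

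where $O$ belongs to one of the two lists for $k$, and $h_j$ lies in the support of $\mu_{k_j}$ from Lemma 2. All these channels are entanglement breaking.

The coherent learner first prepares $O(\ell r^2L/\varepsilon)=O(ab^{1/3}L^9/\varepsilon)$ Choi states and sorts them by output block. By a Chernoff bound and Lemma 2(1), it recovers $k$ with probability at least $0.9$. It then uses $O(\sqrt m)$ queries on $\psi_k$ to identify $O$ with probability at least $0.9$. Any member of the family with the same $(k,O)$ is within $\varepsilon$ of $\Phi$.

By Lemma 1(1), members with different values of $v$ are at distance at least $(1-\varepsilon/2)/4>1/5$. An estimate with error $1/10$ thus determines $v$. For $T\le a^2b^{3/2}$ we have $T/(\sqrt a\,qr^3)\lesssim L^{-7}$. The total variation distance in Lemma 2(2) is then $O(L^{-7/2})$, which is at most $1/(50\ell)$ for large $b$. Lemma 4 gives the lower bound. ∎

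*Proof of Theorem 2.* Let the lock have input and output dimension $m$, the largest power of two not exceeding $d/2$. Apply Lemma 3 with $T=\lceil d^{7/2}\rceil$ and with the largest odd $s\le d/(8\ell)$. There are $\exp(O(s\ell))=\exp(O(d))$ triples $(k,h,v)$, so we can assign a different list to each.

Split $\mathbb C^d$ into one block for the lock, $2\ell$ blocks for the hint channels, and a remainder. The channel measures the block and applies the corresponding constituent. On the remainder it prepares a fixed state. The matrix $O$ determines $(k,h,v)$, and hence the whole channel. Lemma 1(1) gives the pairwise distance.

The coherent learner reads $k$ using $O(\ell\sqrt{T/s}\,\log^2s\,\log(2\ell))=O(d^{5/4}\log^6d)$ queries. It identifies $O$ with $O(d)$ more. Since $\ell\log^{-3}s\to0$, Lemma 4 gives the incoherent lower bound. ∎

## V. A universal non-adaptive upper bound

The proof combines a packing bound of a familiar kind (compare [17]) with classical shadows [18] and minimum-distance estimation [19].

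*Proof of Theorem 3.* Every channel satisfies $C_\Phi\preceq aI=D\,C_{\rm dep}$. The depolarizing channel is therefore a mixture of $\Phi$, with weight $1/D$, and another channel. It follows that any outcome event of an $n$-query protocol has probability under the depolarizing channel at least $D^{-n}$ times its probability under $\Phi$.

Suppose $\Phi_1,\dots,\Phi_M\in\mathcal F$ are pairwise more than $2\varepsilon$ apart. Their success events are disjoint, so $M\le\frac32D^n$. Choose such a set to be maximal. It is then a $2\varepsilon$-net of $\mathcal F$.

For each pair $i,j$, there are a state $\tau$ and a Hermitian contraction $Z$ for which $W_{ij}=a(\sqrt\tau\otimes I)Z(\sqrt\tau\otimes I)$ satisfies

$$\operatorname{tr}W_{ij}(J_{\Phi_i}-J_{\Phi_j})=\|\Phi_i-\Phi_j\|_\diamond .$$

For all channels, $|\operatorname{tr}W_{ij}(J_\Phi-J_\Psi)|\le\|\Phi-\Psi\|_\diamond$. Also, $\|W_{ij}\|_2^2\le a^2\|\tau\otimes I\|_2^2\le a^2b$.

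By [18], random-basis measurements on $O(B\log(2M)/\varepsilon^2)$ single copies estimate $M^2$ observables with $\|W\|_2^2\le B$ to error $\varepsilon/2$, with probability $2/3$. Apply this to $J_\Phi$. Output the net point whose values $\operatorname{tr}W_{ij}J$ have the smallest maximum discrepancy from the estimates.

A net point within $2\varepsilon$ of $\Phi$ has discrepancy at most $5\varepsilon/2$. The output is therefore within $5\varepsilon$ of that point and within $7\varepsilon$ of $\Phi$. For the Choi trace norm, take $W_{ij}=Z$, for which $\|W_{ij}\|_2^2\le D$. ∎

## VI. Discussion

Up to logarithms and a constant-factor slack in accuracy, the factor $D$ found in [1] is the largest possible advantage at constant Choi trace error. At constant diamond error, the largest advantage is $\widetilde\Theta(Dd_{\rm in})$ when $d_{\rm out}\ge d_{\rm in}^6$.

Our bounds do not match outside that range. In particular, they leave the exponent for equal dimensions between $9/4$ and $3$. Our families are also designed for the separation, and the coherent protocols rely on the promise holding accurately. We leave open how large the advantage can be for learners that must tolerate a constant model error.

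## Appendix A. Replacing a distribution by a short list

**Lemma 5.** *Let $\pi$ be a distribution on channels and let $\Phi_0$ be a fixed channel, all with Choi operators at least $\lambda I/b$. Let $t\ge1$ and $0<\xi,\delta<1/2$. Draw a list of*

$$M=\Big\lceil Ce^{2t}\xi^{-2}\Big(TD^2\big(t+\log\tfrac{DT}{\lambda\xi}\big)+\log\tfrac1\delta\Big)\Big\rceil$$

*independent samples from $\pi$. With probability at least $1-\delta$, every incoherent protocol with at most $T$ queries satisfies*

$$\operatorname{TV}(\mathbb P_{\rm list},\mathbb P_\pi)\le\xi+\frac{1+\mathbb E_{\Phi\sim\pi}\operatorname{KL}(\mathbb P_\Phi\|\mathbb P_{\Phi_0})}{t}.$$

The protocol may depend on the list.

*Proof.* By (1), the likelihood ratio of a transcript is

$$\Lambda_\Phi=\prod_u\frac{\operatorname{tr}\omega_uC_\Phi}{\operatorname{tr}\omega_uC_{\Phi_0}},$$

where $\omega_u$ is the state attached to the $u$th outcome. It depends on the protocol only through this sequence of states.

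The function $\min\{\Lambda_\Phi,e^t\}$ is $(2De^t/\lambda)$-Lipschitz in the distance $\sum_u\|\omega_u-\omega_u'\|_1$. Take a trace-norm net of states with radius $\zeta=\xi\lambda e^{-t}/(8DT)$ and size at most $(3/\zeta)^{D^2}$. Apply Hoeffding's inequality, with error $\xi/2$, to every sequence of at most $T$ net points. With probability $1-\delta$, the list average and the $\pi$-average of $\min\{\Lambda_\Phi,e^t\}$ then differ by at most $\xi$ for all sequences of states.

On this event, every transcript $z$ satisfies

$$\mathbb P_\pi(z)-\mathbb P_{\rm list}(z)\le\mathbb P_{\Phi_0}(z)\big(\xi+\mathbb E_\pi[\Lambda_\Phi\mathbf 1\{\Lambda_\Phi>e^t\}]\big).$$

Summing the positive parts bounds the distance by $\xi+\mathbb E_\pi\mathbb P_\Phi[\log\Lambda_\Phi>t]$. Under $\mathbb P_\Phi$, the negative part of $\log\Lambda_\Phi$ has mean at most $\mathbb E\Lambda_\Phi^{-1}=1$. Markov's inequality for the positive part completes the proof. ∎

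## Appendix B. Proof of Lemma 1

### 1. Keys

Let $p=\lceil5\log m\rceil$. A key lists the coefficients of a polynomial of degree less than $2p$ over $\mathbb F_a$. The entry of $\psi_k$ at $x\in\mathbb F_a$ is $\pm a^{-1/2}$, with sign given by the first bit of the polynomial's value at $x$. These signs are $2p$-wise independent, and $\ell=2p\log_2a$.

For any state $\sigma$, apply Khintchine's inequality to the eigenvectors of the real state $(\sigma+\sigma^{\mathsf T})/2$ and use convexity. This gives $\mathbb E_k\langle\psi_k|\sigma|\psi_k\rangle^p\le(2p/a)^p$. With $w=2ep/a$, it follows that

$$\Pr\nolimits_k[\langle\psi_k|\sigma|\psi_k\rangle>w]\le e^{-p}.\tag{3}$$

Given a tester, define the positive output operators $R_y=\langle\psi_k|\omega_y|\psi_k\rangle$. Put $w_y=\operatorname{tr}R_y\le1$ and

$$\kappa_k=m\Big\|\sum_yp_yw_yR_y\Big\|_\infty .$$

By (1), $\sum_yp_yR_y=\langle\psi_k|\tau|\psi_k\rangle I/m$. Hence

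$$\kappa_k\le w\langle\psi_k|\tau|\psi_k\rangle+m\sum_yp_y\mathbf 1\{w_y>w\}.$$

By (3), the mean is at most $w/a+me^{-p}$. This proves property 2.

For Hermitian $S$, Cauchy–Schwarz gives $(\operatorname{tr}R_yS)^2\le w_y\operatorname{tr}R_yS^2$. Also $\|R_y\|_2\le w_y$. Consequently,

$$\sum_yp_y(\operatorname{tr}R_yS)^2\le\frac{\kappa_k}{m}\|S\|_2^2,\qquad\sum_yp_y\|R_y\|_2^2\le\kappa_k.\tag{4}$$

### 2. A Haar-random perturbation is hard to detect

Fix $k$, and stop the protocol before any query that would make $\sum_u\kappa_k(\mathsf T_u)$ exceed $K$. We analyze this stopped protocol. Let $O=\frac12UZU^\dagger$, where $U$ is Haar distributed and $Z$ is a traceless diagonal sign matrix.

Under $\Psi_{k,Y}$, outcome $y$ has probability $p_y(1+\operatorname{tr}R_yY)$, and the second factor is at least $1/2$. The score increment $g_u$ with respect to $Y$ is the traceless part of $R_y/(1+\operatorname{tr}R_yY)$. For traceless $S$, (4) gives

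$$\mathbb E[\langle S,g_u\rangle^2\mid\text{past}]\le\frac{2\kappa_k(\mathsf T_u)}m\|S\|_2^2,\qquad\mathbb E\|G_T\|_2^2\le2K.\tag{5}$$

Let $F(Y)$ be the probability of a transcript event $\mathcal A$. Each likelihood factor is affine in $Y$, so

$$\nabla^2F(Y)[S,S]=2\,\mathbb E_Y\Big[\mathbf 1_{\mathcal A}\sum_u\langle G_{u-1},S\rangle\langle g_u,S\rangle\Big].$$

Define $Q(S)=[O,[O,S]]$. As an operator on Hermitian matrices, $0\preceq Q\preceq1$. Its range is traceless, and

$$\sum_E\langle S,\partial_EO\rangle\langle S',\partial_EO\rangle=\langle QS,S'\rangle .$$

By (2), $O=-\frac1{2m}\sum_E\partial_E^2O$. Integrating by parts, for $0\le x\le1$,

$$\frac{d}{dx}\mathbb E F(xO)=\frac{x}{2m}\sum_E\mathbb E\,\nabla^2F(xO)[\partial_EO,\partial_EO]=\frac xm\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_u\langle QG_{u-1},g_u\rangle\Big].$$

Conditional on $O$, the last sum is a martingale. By (5) and Doob's inequality, its second moment is at most

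$$\frac{2K}m\,\mathbb E\max_u\|G_u\|_2^2\le\frac{16K^2}m.$$

Integrating over $x$ yields

$$\operatorname{TV}(\mathbb P_{k,\rm Haar},\mathbb P_{\rm dep})\le4K/m^{3/2}=1/100.\tag{6}$$

### 3. The stopped protocol gains little information

The transcript determines a positive operator $\mathcal M$ on Hermitian matrices through

$$\langle S,\mathcal MS\rangle=\sum_u\sum_yp_{u,y}(\operatorname{tr}R_{u,y}S)^2.$$

By (4), it has norm at most $K/m$ and trace at most $K$. Let $\mathcal I=\mathbb E\langle O,\mathcal MO\rangle$, where the transcript is generated by $\Psi_{k,O}$. The chain rule and the inequality $\operatorname{KL}\le\chi^2$ give $\mathbb E_O\operatorname{KL}(\mathbb P_{k,O}\|\mathbb P_{\rm dep})\le\mathcal I$.

For each transcript, integrate by parts against its likelihood, and then sum over transcripts. Using $\|\mathcal MO\|_2^2\le(K/m)\langle O,\mathcal MO\rangle$ and (5), we obtain

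$$\mathcal I=\frac1{2m}\mathbb E\big[\operatorname{tr}(\mathcal MQ)+\langle\mathcal MO,QG_T\rangle\big]\le\frac1{2m}\Big(K+\sqrt{2K^2\mathcal I/m}\Big).$$

Thus $\mathcal I\lesssim K/m+K^2/m^3\lesssim\sqrt m$.

### 4. Choosing the lists

Sample all lists independently as in Lemma 5, with $T=m^4$, $\lambda=1/2$, $\xi=1/100$, $\delta=e^{-m^2}$ and $t=C\sqrt m$. Each has size $\exp(O(\sqrt m))$. By a union bound, with probability $1-o(1)$, the list average is within $2/100$ of the Haar average for every key, list and stopped protocol.

The original and stopped protocols assign the same probabilities to transcripts that are not stopped. Summing the positive part of $\mathbb P_{\rm dep}-\mathbb P_{k,\rm list}$ therefore shows that removing the stopping rule adds at most $\mathbb P_{\rm dep}[\text{stop}]$ to the distance. Together with (6), this proves property 3.

For fixed $O'$, the function $\operatorname{tr}OO'$ has mean zero and is $(\sqrt m/2)$-Lipschitz in $U$ for the Hilbert–Schmidt norm. Concentration on $U(m)$ [20] gives $\Pr[\operatorname{tr}OO'>m/8]\le e^{-cm^2}$. With probability $1-o(1)$, all distinct entries therefore satisfy $\operatorname{tr}OO'\le m/8$. For $0\le\alpha\le1$, this implies

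$$\|O-\alpha O'\|_1\ge2\operatorname{tr}O(O-\alpha O')\ge m/4.$$

Taking $\alpha=\langle\psi_k|\psi_{k'}\rangle^2$ proves property 1. ∎

## Appendix C. Proof of Lemma 2

Let $n=\lceil r^2/\theta\rceil$ and $\eta=\theta/n$, so that $\eta\le r^{-2}$. Split the Pauli operators on $\mathbb C^a\otimes\mathbb C^q$ that act nontrivially on the output into two classes of equal size.

To sample $\mu_x$, draw a Haar-random rank-$r$ projector $\Pi$ on $\mathbb C^q$ and a uniform Pauli $V$ from class $x$. The channel has Choi operator

$$C_{\Pi,V}=(1-\eta)\,I\otimes\frac\Pi r+\eta\,\frac{I+V/2}{q}.$$

It is entanglement breaking, because it can be implemented by measuring the input factor of $V$ and preparing a state. For $\mu_*$, set $V=0$.

### 1. Reading the hint with memory

The Choi state is a mixture of a background $(I/a)\otimes\Pi/r$ and a signal $\sigma_V=(I+V/2)/(aq)$, with signal probability $\eta$.

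Take $n$ copies. Let $Q_j$ project the first $j$ output registers onto the Schur–Weyl components with at most $r$ rows, and let $Q_0=I$. The branching rule gives $Q_0\succeq Q_1\succeq\dots\succeq Q_n$. Measure the projectors $Q_{j-1}-Q_j$, together with $Q_n$. On outcome $j$, keep the $j$th Choi copy. On outcome $Q_n$, discard the block. A block consisting only of background copies is always discarded.

For a unit vector $\phi$ in the kernel of $\Pi$, we claim that

$$\operatorname{tr}Q_j\big((\Pi/r)^{\otimes(j-1)}\otimes|\phi\rangle\langle\phi|\big)\le r^2/j.\tag{7}$$

Since $Q_j$ is permutation invariant, we may symmetrize the state. It then describes a random word with one letter $r+1$ in a uniform position, and independent uniform letters from $\{1,\dots,r\}$ elsewhere.

For a permutation-invariant distribution on words, Schur sampling has the law of the RSK shape. Indeed, the number of words with given content and shape equals the dimension of the corresponding weight space in that Schur–Weyl component. The number of rows is the length of the longest strictly decreasing subsequence; see [14] for these standard facts.

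After the letter $r+1$, the waiting time for a subsequence $r,r-1,\dots,1$ has mean $r^2$. The number of remaining letters is uniform on $\{0,\dots,j-1\}$. It is smaller than the waiting time with probability at most $r^2/j$, which proves (7).

Now suppose that the block contains exactly one signal, at position $j$. Then $Q_{j-1}$ accepts with certainty. The output marginal of $\sigma_V$ is at most $3I/(2q)$. By (7), the outcome differs from $j$ with probability at most

$$\tfrac32\big(r/q+\min\{1,r^2/j\}\big).$$

The average over $j$ is $O(\theta\log(1/\theta))$. By the gentle measurement lemma, the subnormalized retained state is then within $O(\sqrt{\theta\log(1/\theta)})$ of $\sigma_V$ in trace norm.

A block has exactly one signal with probability at least $\theta(1-\theta)$, and more than one with probability at most $\theta^2$. Fix $\theta$ small enough. Each block then yields a state with probability at least $\theta/2$, and that state $\tilde\sigma$ satisfies $\|\tilde\sigma-\sigma_V\|_1\le1/100$.

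Thus $\operatorname{tr}\tilde\sigma V\ge0.49$, while every other nonidentity Pauli has expectation at most $0.01$ in absolute value. Bell measurements on $O(\log(aq/\delta))$ pairs of copies estimate all squared Pauli expectations to error $0.01$, with probability $1-\delta/2$ [21]. This identifies $V$. A Chernoff bound on the number of successful blocks proves property 1.

### 2. An incoherent protocol cannot avoid the background

Run a $T$-query protocol on $\mu_*$, and write $\omega_y^B=\operatorname{tr}_A\omega_y$. We show that in every round

$$H:=\mathbb E\sum_y\frac{p_y}{\operatorname{tr}\omega_y^B\Pi}\le\frac{4q}r+\frac{8T}{r^3}.\tag{8}$$

The expectation is over $\Pi$ and the preceding transcript.

The outcome probabilities are $p_yf_y$, with $f_y=(1-\eta)(q/r)\operatorname{tr}\omega_y^B\Pi+\eta$. We have

$$\sum_E(\partial_E\operatorname{tr}\omega_y^B\Pi)^2=\|[\Pi,\omega_y^B]\|_2^2\le2\operatorname{tr}\omega_y^B\Pi.$$

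Hence $\sum_{y,E}p_y(\partial_Ef_y)^2/f_y\le2q/r$. The score $G=\sum_E(\partial_E\log\mathbb P_\Pi(z))E$ of the preceding transcript $z$ therefore satisfies $\mathbb E\|G\|_2^2\le2Tq/r$.

For a unit vector $\phi$, put $\gamma=\langle\phi|\Pi|\phi\rangle$. By (2), $\sum_E\partial_E^2\gamma=2r-2q\gamma$, and $\sum_E(\partial_E\gamma)^2=2\gamma(1-\gamma)$. It follows that

$$\sum_E\partial_E^2\log\gamma=\frac{2(r-1)}\gamma-2(q-1).$$

Integrate this identity against the posterior of $\Pi$ given $z$, and integrate by parts. Since $|\langle\phi|[G,\Pi]|\phi\rangle|\le2\|G\phi\|\sqrt\gamma$, we obtain

$$(r-1)\,\mathbb E[\gamma^{-1}\mid z]\le q+\mathbb E\big[\|G\phi\|\gamma^{-1/2}\mid z\big].\tag{9}$$

To justify this step, replace $\log\gamma$ by $\log(\gamma+\zeta)$ and let $\zeta\downarrow0$. Dominated convergence applies because the posterior density is bounded uniformly in $z$, and the Haar law of $\gamma$ is $\operatorname{Beta}(r,q-r)$ with $r\ge2$. The same facts show that the expectations below are finite.

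Inequality (9) holds for every $\phi$, including vectors chosen using $z$. Decompose each $\omega_y^B$ into pure states. This gives a probability distribution $(p_i')$ and unit vectors $\phi_i$ with $\sum_ip_i'|\phi_i\rangle\langle\phi_i|=I/q$. By convexity, $H\le H':=\mathbb E\sum_ip_i'/\gamma_i$. Averaging (9) and applying Cauchy–Schwarz gives

$$(r-1)H'\le q+\sqrt{H'\,\mathbb E\|G\|_2^2/q}\le q+\sqrt{2TH'/r}.$$

Since $r-1\ge r/2$, this implies (8).

### 3. Indistinguishability

Including $V$ changes $f_y$ by $\eta\operatorname{tr}(\omega_yV)/2$, which is at most $f_y/2$ in absolute value. The one-round divergence from the outcome law without $V$ to the law with $V$ is therefore at most

$$\sum_y\frac{p_y\,\eta^2(\operatorname{tr}\omega_yV)^2}{2f_y}.$$

Each class contains at least $(aq)^2/4$ Paulis, so Parseval's identity gives $\mathbb E_V(\operatorname{tr}\omega_yV)^2\le4/(aq)$. The reference transcript does not depend on $V$, and $f_y\ge(q/2r)\operatorname{tr}\omega_y^B\Pi$. The chain rule and (8) now give

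$$\mathbb E_{\Pi,V}\operatorname{KL}(\mathbb P_{\Pi,0}\|\mathbb P_{\Pi,V})\lesssim\frac{T\eta^2r}{aq^2}\Big(\frac qr+\frac T{r^3}\Big).$$

Pinsker's inequality and convexity prove property 2. ∎

## Appendix D. Proof of Lemma 3

Put $q=2s$ and $\eta=\sqrt{s/T}/\log^2s$. For $X\in\mathbb C^{s\times s}$, define

$$H_X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\qquad\Gamma_X(\rho)=(1-\eta)e^{i\eta H_X}\rho\,e^{-i\eta H_X}+\eta(\operatorname{tr}\rho)\frac Iq.$$

Index rows and columns by $\mathbb Z_s$, and define $W$ by $W(X)_{i+j,\,i-j}=X_{ij}$. Since $s$ is odd, $W$ permutes the entries.

Let $X$ have independent complex Gaussian entries of variance $1/s$. We encode $x$ by the pair $(\Gamma_X,\Gamma_{X'})$, where $X'=(-1)^xW(X)$. Except with probability $e^{-cs}$,

$$\|X\|_\infty\le3,\qquad\|X'\|_\infty\le3,\qquad\|X\|_2^2\ge s/2.\tag{10}$$

### 1. Reading the hint with memory

Assume (10). Apply each channel $n$ times to half of its own maximally entangled state $\Omega$. Choose $n$ so that $\beta=n\eta$ is within a factor of two of a small constant. With probability $(1-\eta)^{2n}$, no depolarization occurs, and we obtain the Choi vectors $u,u'$ of $e^{i\beta H_X}$ and $e^{i\beta H_{X'}}$.

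The upper right block of $e^{i\beta H_X}$ is $i\beta X+O(\beta^3)$ in operator norm, and $\langle\Omega|u\rangle=1-O(\beta^2)$. The same holds for $X'$. Let $e$ range over the vectorized matrix units of this block, and measure

$$\sum_e|\Omega\rangle\langle e|\otimes|We\rangle\langle\Omega|+\text{h.c.}$$

This observable has norm at most $2$. Its mean vanishes if either copy is maximally mixed. On $u\otimes u'$ its mean is

$$(-1)^x\beta^2\|X\|_2^2/s+O(\beta^4).$$

Thus $O(\log(2/\delta))$ repetitions determine $x$, each using $O(1/\eta)$ queries.

### 2. Bounds on the score

Let $U=e^{i\eta H_X}$, and let $|U\rangle$ be its unnormalized Choi vector. An outcome has probability $p_yf_y$, where $f_y=(1-\eta)q\langle U|\omega_y|U\rangle+\eta$. A dot denotes the derivative in a direction $Y\in\mathbb C^{s\times s}$. Cauchy–Schwarz and Duhamel's formula give

$$\dot f_y^{\,2}\le4qf_y\langle\dot U|\omega_y|\dot U\rangle,\qquad\dot U=i\eta\int_0^1e^{i(1-t)\eta H_X}H_Y\,e^{it\eta H_X}\,dt.$$

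Since $f_y\ge\eta$, each score increment $g$ satisfies $\|g\|_2^2\le8q\eta\le1$.

Next sum over outcomes using (1), and apply Jensen's inequality to the integral. This bounds $\mathbb E[\langle g,Y\rangle^2\mid\text{past}]$ by $4\eta^2\operatorname{tr}\bar\tau H_Y^2$, where $\bar\tau=\int_0^1e^{it\eta H_X}\tau^{\mathsf T}e^{-it\eta H_X}dt$ is a state. Let $\tau_1,\tau_2$ be its diagonal blocks. Applying the bound to $Y$ and $iY$ gives

$$\mathbb E\big[|\operatorname{tr}g^\dagger Y|^2\mid\text{past}\big]\le8\eta^2\big(\operatorname{tr}\tau_1YY^\dagger+\operatorname{tr}\tau_2Y^\dagger Y\big)\le8\eta^2\|Y\|_\infty^2.\tag{11}$$

For a unit vector $\phi$, let $Y_j=W^{-1}(|\phi\rangle\langle j|)$. Each $Y_j$ is supported on one cyclic diagonal, and

$$\sum_jY_jY_j^\dagger=\sum_jY_j^\dagger Y_j=I.$$

Summing the first inequality in (11) over $j$ shows that $\mathbb E[W(g)W(g)^\dagger\mid\text{past}]\preceq8\eta^2I$. Using $|j\rangle\langle\phi|$ instead gives the same bound for $W(g)^\dagger W(g)$.

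The matrix Freedman inequality [22] states that an $s\times s$ martingale with increments of norm at most $1$, and both predictable variations at most $\sigma^2I$, ever reaches norm $t$ with probability at most $2s\exp(-t^2/(2\sigma^2+2t/3))$. Since $\eta^2T=s/\log^4s$, it follows that

$$\mathbb E\max_u\|W(G_u)\|_\infty^2\lesssim\eta^2T\log s.\tag{12}$$

The map $W^{-1}$ equals $W$ up to a relabeling of rows and columns. Hence (12) also holds for $W^{-1}(G_u')$, where $G_u'$ is the score with respect to $X'$. These bounds hold for all $X,X'$.

### 3. Indistinguishability and short lists

Interpolate between the two encodings by $X'=\alpha W(X)+\sqrt{1-\alpha^2}\,Z$, where $Z$ is an independent copy of $X$ and $-1\le\alpha\le1$. The likelihood of a transcript is a function of $X$ times a function of $X'$. Gaussian integration by parts therefore gives, for every transcript event $\mathcal A$,

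$$\frac d{d\alpha}\Pr[\mathcal A]=\frac1{2s}\mathbb E\big[\mathbf 1_{\mathcal A}\langle W(G_T),G_T'\rangle\big].$$

Only one of the two scores changes in each round, so

$$\langle W(G_T),G_T'\rangle=\sum_u\Big(\langle W(G_{u-1}),g_u'\rangle+\langle g_u,W^{-1}(G_{u-1}')\rangle\Big).$$

Conditional on $X,X'$, this is a martingale. By (11) and (12), its second moment is $O(\eta^4T^2\log s)$. The two transcript laws are thus within $O(\eta^2T\sqrt{\log s}/s)=O(\log^{-3}s)$.

Condition both encodings on (10), which changes the laws by at most $e^{-cs}$. Compare each round with the same round for $X=X'=0$. By monotonicity and joint concavity of fidelity, the outcome laws $P,P_0$ satisfy $\sum_y(\sqrt{P_y}-\sqrt{P_{0,y}})^2\le9\eta^2$. Their ratio is at most $R=q^2/\eta$. The standard inequality [23]

$$\operatorname{KL}(P\|P_0)\le(2+\log R)\sum_y\big(\sqrt{P_y}-\sqrt{P_{0,y}}\big)^2$$

then bounds the divergence of the full transcript by $O(\eta^2T\log s)=O(s/\log^3s)$.

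Regard a pair as one channel with a measured control bit. Apply Lemma 5 to each encoding with $\lambda=\eta$, $t=s$, $\xi=\log^{-3}s$ and $\delta=1/4$. The resulting lists have size $\exp(O(s))$, all their entries satisfy (10), and they change every transcript law by $O(\log^{-3}s)$. ∎
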